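# Smooth Histograms under Byzantine Attacks in the Shuffle Model: Exact Detection and Minimax Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the shuffle model, Byzantine users can poison a histogram anonymously. Wang et al. proposed a defense for $d$-bin histograms whose adjacent frequencies differ by at most $\xi$. Its guarantee requires fewer than $d/3$ malicious bins, each with error at least $11b+d\xi$, where $b$ bounds the error of benign bins. We remove the limit of $d/3$. Given $b$, $\xi$ and a bound $\ell<d$ on the number of *consecutive* malicious bins, any separation above $3b+2\ell\xi$ allows exact detection, and this threshold cannot be lowered in general.

We then drop the separation assumption. For known $\xi$ and a known bound $\alpha_{\mathrm u}\le 1/2$ on the Byzantine proportion, we give a protocol with a padding shuffler whose mean squared error is optimal up to an absolute constant among all $(\epsilon,\delta)$-private protocols. This holds for $N$ users when $\epsilon\le1$, $0<\delta\le\epsilon/6$, $4\le d\le\epsilon N$ and $\xi N\ge4$. When $\xi\ll\alpha_{\mathrm u}\ll\min\{1,\xi d^2\}$, $\xi N\to\infty$ and the cost of privacy is of lower order, the optimal error is $(1+o(1))\sqrt{\xi\alpha_{\mathrm u}^3}/d$, with leading constant exactly one.

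## 1 INTRODUCTION

Differential privacy (DP) lets an analyzer learn statistics while protecting individual records. The shuffle model [4] achieves it without a trusted curator by anonymizing the users' reports. Anonymity also protects **Byzantine users**, who collude and submit fabricated reports.

Histograms over an ordered domain offer a way to resist such users, because their frequencies usually change slowly. Wang et al. [19] built the Byzantine-robust shuffle model (BRSM) on this observation. Their main recovery theorem states that their detection and rectification protocol, MDR, labels every bin correctly under certain conditions. It leaves three gaps.

- **Few malicious bins:** At most $(d-1)/3$ bins may be malicious.
- **Large separation:** The required separation grows with the whole domain, even if the malicious bins are isolated.
- **Stealthy attacks:** No guarantee covers an attacker who stays below the separation.

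Later shuffle protocols bound the damage to categorical frequencies [16, 20], or use smoothing and evaluate its robustness empirically [13]. An estimator that is unbiased on all inputs has mean squared error $\Omega(\alpha_{\mathrm u}^2/d)$ when the attackers all claim the rarest value. For non-private smooth densities, robust statistics provides better rates [14, 18, 21], but to our knowledge no sharp constant for the integrated squared error.

Our contributions are as follows.

- We propose chain detection and rebuilding (CDR). It labels all bins correctly at any separation above $3b+2\ell\xi$, provided that at most $\ell<d$ consecutive bins are malicious (Theorem 4). Malicious bins may form a large majority. The threshold is tight in the error model of [19], over the parameter range of Theorem 2.
- We propose the hedged lower envelope (HLE), a linear-time rectification that needs no separation (Theorem 5). With a padding shuffler, it attains the minimax rate without logarithmic losses when $\epsilon\le1$, $\delta\le\epsilon/6$, $4\le d\le\epsilon N$ and $\xi N\ge4$ (Theorem 7(i)).
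- We determine the exact asymptotic error in regime (2) below, when poisoning dominates the cost of privacy (Theorem 7(ii)). The lower bound holds even for non-private protocols (Theorem 3). Under the conditions of Corollaries 1 and 2, the same constant holds for unmodified BRSM reports and for Lipschitz density estimation in Huber's model.

Section 2 defines the problem, and Section 3 presents the threat model and two attacks. Sections 4 and 5 introduce CDR and HLE, and Section 6 gives the complete defense. Section 7 reviews related work and Section 8 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $N,\ d$ | numbers of users and bins |
| $\alpha,\ \alpha_{\mathrm u}$ | Byzantine proportion and its public upper bound |
| $\mathbf F=(f_j)$ | histogram of the honest users, with $\sum_j f_j=1$ |
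| $\hat{\mathbf F},\ \tilde{\mathbf F}$ | poisoned and rectified estimates |
| $\sigma$ | $1/(\epsilon N)$ |
| $R$ | $\sqrt{\xi\alpha_{\mathrm u}^3}$ |
| $\lambda$ | $(1-1/\sqrt2)/2$ |

Unmarked norms are Euclidean or $L^2$, and $x_+=\max\{x,0\}$.

### 2.1 Differential Privacy and the Shuffle Model

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf X)\in S]\le e^\epsilon\Pr[\mathcal M(\mathbf X')\in S]+\delta$ for all events $S$ and all databases differing in one record. Post-processing preserves DP, and the parameters add under composition [9].

As in [19], each user sends one message. A semi-honest shuffler pads and permutes the messages. It cannot read them and does not collude with the analyzer.

### 2.2 Smooth Histograms and the MDR Guarantee

A vector is **$\xi$-smooth** if adjacent entries differ by at most $\xi$. Write $\chi_j=\hat f_j-f_j$. In the *separated error model*, each bin is either **benign**, with $|\chi_j|\le b$, or **malicious**, with $|\chi_j|\ge c>b$. The errors are otherwise arbitrary. We recall the following statement for comparison only.

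**Theorem 1 ([19, Theorem 6]).** *Let $\mathbf F$ be $\xi$-smooth. MDR with threshold $T_\xi$ labels all bins correctly if at most $\lfloor(d-1)/3\rfloor$ bins are malicious, $c\ge11b+d\xi$, and*
$$2b+d\xi/6\le T_\xi\le c/6-b/2-d\xi/18 .$$

### 2.3 Problem Definition

The first problem is to label the bins in the separated error model. The second is to estimate $\mathbf F$ under an arbitrary attack, with loss $MSE(\tilde{\mathbf F})=\|\tilde{\mathbf F}-\mathbf F\|^2/d$.

In the second problem, $\xi>0$ and $\alpha_{\mathrm u}\le1/2$ are public, $\alpha_{\mathrm u}N$ is a positive integer, $0<\epsilon\le1$, and $0<\delta<1$. The *risk* of a protocol is its largest expected MSE over all $\alpha\le\alpha_{\mathrm u}$, all honest inputs with a $\xi$-smooth histogram, and all attacks. Let $\mathcal E^*$ be the infimum of the risk over all protocols with $(\epsilon,\delta)$-DP output, including those with a trusted curator. Define
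$$\mathcal E_{\rm att}=\min\{\alpha_{\mathrm u}^2,R\}/d,\qquad \mathcal E_{\rm priv}=\min\{\sigma^2,\sigma\xi\}.\tag{1}$$

Our asymptotic results concern parameter sequences with
$$\alpha_{\mathrm u}\to0,\qquad \xi/\alpha_{\mathrm u}\to0,\qquad \alpha_{\mathrm u}/(\xi d^2)\to0,\qquad \xi N\to\infty.\tag{2}$$
The middle conditions say that a bump of slope $\xi$ and mass $\alpha_{\mathrm u}$ covers many bins but a small part of the domain. The last makes rounding to integer counts negligible. One example is $d\approx N^{1/3}$, $\xi=d^{-2}$ and $\alpha_{\mathrm u}\approx N^{-1/4}$.

## 3 THREAT MODEL

### 3.1 Attackers' Capabilities

Byzantine users may know $\mathbf F$ and choose their messages jointly. They can add to a count, but cannot delete honest messages. The calibrated estimates that we use therefore have the form
$$\mathbf Y=\mathbf G+\mathbf a+\boldsymbol\psi,\qquad \mathbf a\ge0,\qquad \textstyle\sum_k a_k\le A.\tag{3}$$
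Here $\mathbf G$ is the smooth honest contribution, $\mathbf a$ is the poison, and $\boldsymbol\psi$ is the privacy noise.

### 3.2 Attackers' Goals and Attacks

*3.2.1 Evading Detection.* The first goal is to make one estimate consistent with two mirrored histograms that require different labels.

**Theorem 2 (Mirror Attack).** *Let $\xi>0$, $1\le\ell<d/2$, $b+\ell\xi\le\min\{1/d,\xi(d-1)/2\}$ and $c=3b+2\ell\xi$. In the separated error model with at most $\ell$ consecutive malicious bins, some $\hat{\mathbf F}$ is consistent with two $\xi$-smooth probability vectors that give bin 1 different labels. Hence no detector is always correct.*

*3.2.2 Damaging Utility.* A peak remains smooth when its top is folded into a valley. If the honest data contain such a valley, the attackers can fill it. The analyzer then sees several peaks and cannot tell which one is false.

**Theorem 3 (Folding Attack).** *Under (2), every protocol, private or not, has risk at least $(1-o(1))R/d$. This holds even if the Byzantine users only falsify their inputs.*

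The proofs are in Appendices A.2 and A.3.

## 4 CDR: A PROTOCOL FOR EXACT DETECTION

**Linking:** Call bins $i,j$ *compatible* if $|\hat f_i-\hat f_j|\le2b+\xi|i-j|$. Linking nearest compatible bins collects all benign bins into one chain.

**Selecting:** Malicious bins may form other chains, which can be longer than the benign one. However, the errors along such a chain all have the same sign. A histogram rebuilt from it therefore has the wrong total mass.

> **Algorithm 1: CDR**
>
> **Input:** $\hat{\mathbf F}$ and bounds $b,\xi,\ell$.
>
> 1. For each bin, find its nearest compatible bin on each side within distance $\ell+1$, if there is one.
> 2. Link two bins if each finds the other. Call the connected components *chains*.
> 3. Keep the chains that meet every set of $\ell+1$ consecutive bins.
> 4. For each kept chain, rebuild a vector by giving every bin the estimate of a nearest chain member.
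> 5. Return the rebuilt vector $\tilde{\mathbf F}$ whose sum is closest to 1. Label exactly the members of its chain benign.

**Theorem 4 (Detection Guarantee).** *Let $\mathbf F$ be a $\xi$-smooth histogram and $1\le\ell<d$. In the separated error model, suppose that at most $\ell$ consecutive bins are malicious and*
$$c>3b+2\ell\xi .$$
*Then CDR labels all bins correctly in time $O(d\ell)$. Moreover, $|\tilde f_j-f_j|\le b+\xi r_j$, where $r_j\le\ell$ is the distance from $j$ to the nearest benign bin.*

The proof is in Appendix A.4. For $d\ge4$, CDR covers the instances of Theorem 1 with no additional knowledge. Given a threshold $T_\xi>0$ admissible there, run CDR with the bounds $(T_\xi/2,\ 6T_\xi/d,\ \lfloor(d-1)/3\rfloor)$. These bounds are valid, and the separation they require is below $5.5T_\xi<c$.

## 5 HLE: A PROTOCOL FOR ARBITRARY ATTACKS

### 5.1 Design Rationale

Because poison is nonnegative, we start from the largest $s$-smooth vector below $\mathbf Y$. Up to noise, the poison that survives is $2s$-smooth and lies below $\mathbf a$. Poison concentrated in one bin thus leaves a residue of at most $2s$, however large it is. This agrees with the empirical observation in [19] that aggressive attacks are easier to rectify.

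The worst interior residue is a tent, with squared norm about $\frac{2\sqrt2}{3}\sqrt{sA^3}$. A half tent at an end of the domain gives the larger coefficient $4/3$. We balance the two cases by subtracting a fraction $\lambda$ of a half tent at both ends. Both coefficients then become 1. The main step of the analysis, Lemma 2, shows that no other shape does more damage.

### 5.2 The Protocol

> **Algorithm 2: HLE**
>
> **Input:** $\mathbf Y\in\mathbb R^K$, a slope $s>0$ and a budget $A>0$.
>
> 1. Compute $u_k=\min_i(Y_i+s|i-k|)$ by one forward and one backward pass.
> 2. Unless $s\le A\le sK^2/16$, return $\mathbf u$.
> 3. Let $W=\sqrt{A/s}$, $e(x)=2s(W-x)_+$ and $V(x)=\lambda\,(e(x)+e(K-x))$.
> 4. Return $\mathbf u-\mathbf v$, where $v_k=\int_{k-1}^kV$.

**Theorem 5 (Rectification Guarantee).** *Let $\mathbf Y$ satisfy (3) with $\mathbf G$ being $\zeta$-smooth. Let $s=\zeta+\eta$ with $\eta>0$, and put $\Psi^2=\sum_k(\psi_k^2+|\psi_k|^3/\eta)$. If $s\le A\le sK^2/16$, the output $\mathbf o$ of HLE satisfies*
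$$\|\mathbf o-\mathbf G\|\le(sA^3)^{1/4}+\sqrt{sA}+A\sqrt{2/K}+\Psi.\tag{4}$$
*In all cases,*
$$\|\mathbf o-\mathbf G\|^2=O\big(\min\{A^2,\sqrt{sA^3}+A^2/K\}+\Psi^2\big).\tag{5}$$

The proof is in Appendix A.5. The bounds are deterministic, so the attack may depend on the noise.

## 6 THE COMPLETE DEFENSE

### 6.1 Privacy Defense by Shuffler

We group adjacent bins into buckets and let the shuffler add dummy messages to each bucket. This follows the local-noise-free approach of Murakami et al. [16]. It offers no local privacy if the shuffler and the analyzer collude. Corollary 1 treats the locally perturbed reports of BRSM.

> **Algorithm 3: Histogram estimation with HLE**
>
> 1. *Initialization.* If $\xi d^2\le\max\{\alpha_{\mathrm u},\sigma\}$, return the uniform histogram. Otherwise set $w=\lceil\sqrt{\sigma/\xi}\rceil$, $K=\lfloor d/w\rfloor$, $\nu=1+\lceil(2/\epsilon)\ln(2/\delta)\rceil$ and $\theta=\min\{1,\sqrt{\mathcal E_{\rm priv}/\mathcal E_{\rm att}}\}$.
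> 2. *User side.* A user holding $j$ sends the bucket index $\lceil j/w\rceil$.
> 3. *Shuffler side.* For every bucket $k$, add $(\nu+Z_k)_+$ copies of $k$, and shuffle. The $Z_k$ are independent integers with $\Pr[Z_k=z]\propto \exp(-\epsilon|z|/2)$.
> 4. *Analyzer side.* From the counts $n_k$, form $Y_k=(n_k-\nu)/N$ for $k\le K$. Run HLE with $s=(1+\theta)\xi w^2$ and $A=\alpha_{\mathrm u}$ to obtain $\mathbf o$.
> 5. Return $\tilde f_j=o_{\min\{\lceil j/w\rceil,K\}}/w$.

The output may be projected onto the probability simplex, which cannot increase its error.

**Theorem 6 (Privacy Guarantee).** *For every fixed choice of Byzantine messages, the analyzer's view in Algorithm 3 is $(\epsilon,\delta)$-DP.*

### 6.2 Utility Defense by Analyzer

**Theorem 7 (Utility Guarantee).** *In the setting of Section 2.3, the following hold, and Algorithm 3 attains both bounds.*

*(i) If $\delta\le\epsilon/6$, $4\le d\le\epsilon N$ and $\xi N\ge4$, then, with absolute constants,*
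$$\mathcal E^*=\Theta\big(\min\{\xi^2d^2,\ \mathcal E_{\rm att}+\mathcal E_{\rm priv}\}\big).$$

*(ii) If (2) holds and $\mathcal E_{\rm priv}=o(\mathcal E_{\rm att})$, then*
$$\mathcal E^*=(1+o(1))\,\frac{\sqrt{\xi\alpha_{\mathrm u}^3}}{d}.$$

Theorems 6 and 7 are proved in Appendices A.6 and A.7. In (ii), the error is $O(\sqrt{\xi/\alpha_{\mathrm u}})=o(1)$ times that of any estimator that is unbiased on all inputs.

### 6.3 Two Further Applications

HLE can replace MDR without changing the users or the shuffler. With generalized randomized response (GRR), a user reports the true value with probability $p=e^{\epsilon_l}q$ and each other value with probability $q=1/(e^{\epsilon_l}+d-1)$. BRSM pads $m=N\alpha_{\mathrm u}d/(2e^{\epsilon_l}+d-2)$ uniform messages and computes
$$\hat f_j=\frac{n_j-(N+m)q}{N(p-q)}-\frac m{Nd}.\tag{6}$$
For fixed $\epsilon$ and $\delta$, its privacy calibration [10, 19] permits $e^{\epsilon_l}=\Theta(N)$.

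**Corollary 1.** *Assume (2), $\xi d^2=O(1)$, $e^{\epsilon_l}=\Omega(N)$ and $d/N^2=o(R)$. Then HLE applied to (6), with $s=\xi+1/N$ and $A=\alpha_{\mathrm u}/(p-q)$, has the optimal risk $(1+o(1))R/d$.*

The method also sharpens the known rate for non-private robust density estimation to an exact constant.

**Corollary 2.** *Fix $L>0$. Suppose that $N$ independent samples come from $(1-\alpha)\varphi+\alpha Q$, where $\varphi$ is an $L$-Lipschitz density on $[0,1]$, $Q$ is an arbitrary distribution, and $L,\alpha$ are known. If $\alpha\to0$ and $\alpha^{3/2}N^{2/3}\to\infty$, the minimax squared $L^2$ risk for estimating $\varphi$ is $(1+o(1))\sqrt{L\alpha^3}$.*

Both proofs are in Appendix A.8.

## 7 RELATED WORK

Poisoning of local protocols was studied by Cao et al. [5] and Cheu et al. [7]. The folding attack is an input manipulation in the sense of the latter. In the shuffle model, Cheu and Zhilyaev [8] bounded the influence of corrupt users on frequencies. Murakami et al. [16] obtained robustness by moving the noise to the shuffler, and Theorem 6 is a simple instance of their idea. S. Wang et al. [20] gave a general defense for union-preserving queries. These guarantees do not exploit smoothness. X. Li et al. [13] used adaptive smoothing and assessed its robustness experimentally. The closest work is that of L. Wang et al. [19], from which we take the problem and the separated error model.

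For Huber's model, Chen et al. [6] developed lower bounds from indistinguishable contaminated distributions. Liu and Gao [14], Uppal et al. [18], and Zhang and Ren [21] studied minimax rates for smooth densities, and M. Li et al. [12] added local privacy. The exponent $3/2$ belongs to this literature. Likewise, the bucket width and the term $\mathcal E_{\rm priv}$ parallel results for centrally private density estimation [3, 11], and our lower bound for that term is a private Assouad argument [1]. Theorem 7(i) combines these two effects for finite histograms.

The envelope in HLE is McShane's classical construction [15]. Largest admissible minorants were used to extract mixture components by Arias-Castro and Jiang [2], and Lipschitz projection was used against poisoned regression data by Zhao and Wan [22]. Inequality (9) below is a special case of an inequality of Sz.-Nagy [17]. To our knowledge, CDR and its threshold, the boundary hedge, Lemma 2 and the resulting exact constant are new.

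## 8 CONCLUSION

This paper studies the limits of defending smooth histograms against Byzantine users. Exact detection is governed by the longest run of malicious bins, and their total number needs no separate bound. Without separation, a hedged lower envelope attains the minimax rate and the asymptotic minimax constant in the ranges of Theorem 7. The defenses need a smoothness bound as input. Finding the exact constant for a non-vanishing Byzantine proportion remains open.

## A APPENDIX

### A.1 A Bound for Smooth Vectors

**Lemma 1.** *Let $L,M>0$. If $\mathbf h\in\mathbb R^K$ is nonnegative and $L$-smooth with sum at most $M$, then*
$$\max_k h_k\le M/K+\sqrt{2LM},\qquad \|\mathbf h\|^2\le\min\{M^2,\ M^2/K+\sqrt{2LM^3}\}.$$

*Proof.* Summing over $r$ consecutive entries that include a largest one gives $\max h_k\le M/r+L(r-1)/2$. Take $r=\min\{K,\lceil\sqrt{2M/L}\rceil\}$. For the second claim, use $\|\mathbf h\|^2\le M\max h_k$ and $\max h_k\le M$. □

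In particular, every $\xi$-smooth histogram satisfies
$$\alpha_{\mathrm u}^2\|\mathbf F\|^2\le\alpha_{\mathrm u}^2\min\{1,\ 1/d+\sqrt{2\xi}\}.\tag{7}$$
The right side is $O(d\mathcal E_{\rm att})$ when $\alpha_{\mathrm u}\le\xi d^2$, and it is $o(R)$ under (2).

### A.2 Proof of Theorem 2

Let $z(x)=(b+(\ell+1-x)\xi)_+$, which vanishes for $x\ge(d+1)/2$. The vector $t_j=z(j)-z(d+1-j)$ is therefore $\xi$-smooth. It has sum zero and satisfies $|t_j|\le1/d$. Hence $f_j^\pm=1/d\pm t_j$ defines two $\xi$-smooth probability vectors. Set
$$\hat f_j=\frac1d+\begin{cases}0,&\ell<j\le d-\ell,\\ 2b+\ell\xi,&j\in\{1,d\},\\ |t_j|+c,&\text{otherwise.}\end{cases}$$
The first group is nonempty and has $|t_j|\le b$, so it is benign under both vectors. The third group is malicious under both. The errors at bins $(1,d)$ are $(b,c)$ under $\mathbf F^+$ and $(c,b)$ under $\mathbf F^-$. In both cases, every malicious run has length at most $\ell$. □

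### A.3 Proof of Theorem 3

Fix an integer $J\ge1$. Put $B=\alpha_{\mathrm u}N$ and $\kappa=\lfloor\xi(N-B)\rfloor-1=(1-o(1))\xi N$. Define tents on $[d]$ by $T_{z,r}(j)=\kappa(r-|j-z|)_+$. We use $J+2$ centers $z_k$ with radii $r_k$:

- the ends $1$ and $d$, with radius $\lfloor\sqrt{B/\kappa}\rfloor-1$;
- $J$ evenly spaced interior bins, with radius $\lfloor\sqrt{B/(2\kappa)}\rfloor$.

By (2), the radii tend to infinity and are $o(d)$. Eventually the tents $T_{z_k,2r_k}$ have disjoint, non-adjacent supports, and their total mass is at most $2(J+2)B\le N$. Let
$$\mathbf U=\sum_kT_{z_k,2r_k}+\mathbf Q,$$
where $\mathbf Q$ is a nonnegative integer vector whose entries differ by at most one, chosen so that $\mathbf U$ has sum $N$. Fix $N$ inputs with count vector $\mathbf U$.

Let $\mathbf D_k=2T_{z_k,r_k}$. Its mass $B_k$ is at most $B$. The vector $T_{z_k,2r_k}-\mathbf D_k$ equals $\kappa|j-z_k|$ within distance $r_k$ of $z_k$, and equals $T_{z_k,2r_k}$ elsewhere. Thus $\mathbf U-\mathbf D_k$ is nonnegative and $(\kappa+1)$-smooth, and
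$$\mathbf F^k=(\mathbf U-\mathbf D_k)/(N-B_k)$$
is a $\xi$-smooth histogram.

In scenario $k$, a set of users with count vector $\mathbf D_k$ is Byzantine, and everyone runs the protocol on the fixed inputs. The honest histogram is $\mathbf F^k$, but the output distribution does not depend on $k$.

Give weight $\pi_k=\lambda$ to each end and $\pi_k=1/(\sqrt2J)$ to each interior center. The weights sum to one. Summing squares shows that $\|\mathbf D_k/N\|^2/R$ tends to $4/3$ at the ends and to $2\sqrt2/3$ in the interior. The $\mathbf D_k$ are orthogonal and $2\lambda(1-\lambda)=1/4$. Since the weighted mean minimizes weighted squared distance, every $\mathbf x\in\mathbb R^d$ satisfies
$$\sum_k\pi_k\Big\|\mathbf x-\frac{\mathbf U-\mathbf D_k}N\Big\|^2\ge\sum_k\pi_k(1-\pi_k)\Big\|\frac{\mathbf D_k}N\Big\|^2=\Big(\frac13+\frac23-\frac{\sqrt2}{3J}+o(1)\Big)R.\tag{8}$$
By (7), $\mathbf F^k-(\mathbf U-\mathbf D_k)/N=(B_k/N)\mathbf F^k$ has norm $o(\sqrt R)$. Minkowski's inequality therefore gives the same asymptotic lower bound for $\sum_k\pi_k\|\mathbf x-\mathbf F^k\|^2$. Average over the common output distribution and divide by $d$. As $J$ is arbitrary, the theorem follows. □

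### A.4 Proof of Theorem 4

Any two benign bins are compatible. Compatible bins satisfy $|\chi_i-\chi_j|\le2b+2\xi|i-j|$, which has two consequences.

(a) A benign and a malicious bin at distance at most $\ell$ are incompatible, because $c-b>2b+2\ell\xi$.

(b) Compatible malicious bins at distance at most $\ell+1$ have errors of the same sign, because $2c>2b+2(\ell+1)\xi$.

The benign set is nonempty because $\ell<d$. Successive benign bins are at distance at most $\ell+1$, and every bin between them is malicious and within distance $\ell$ of both. By (a), they are linked. Also by (a), the first benign bin has no link to its left, and the last has none to its right. Each bin has at most one link on each side, so the benign set is exactly one chain. Step 3 keeps it. Every other chain consists of malicious bins, whose errors have a common sign by (b).

For a kept chain, the nearest member $i(j)$ to any bin $j$ is within distance $\ell$. Smoothness gives
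$$|\hat f_{i(j)}-f_j-\chi_{i(j)}|\le\xi|i(j)-j|\le\ell\xi .$$
Sum over $j$ and use $\sum_jf_j=1$. For the benign chain, the rebuilt sum differs from 1 by at most $d(b+\ell\xi)$. For any other kept chain, it differs by at least $d(c-\ell\xi)>d(b+\ell\xi)$. Hence the benign chain is selected, and the display gives the error bound.

Step 1 takes time $O(d\ell)$. Kept chains are disjoint and each meets $\{1,\dots,\ell+1\}$, so there are at most $\ell+1$ of them. Each is rebuilt in time $O(d)$. □

### A.5 Proof of Theorem 5

**Lemma 2.** *Let $L,W>0$ and $e(x)=L(W-x)_+$. If $g\ge0$ is $L$-Lipschitz on $[0,\infty)$ and $M=\int_0^\infty g\le\int_0^\infty e$, then*
$$\int_0^\infty(g^2-2\lambda eg)\le\tfrac23\sqrt L\,M^{3/2}.$$

*Proof.* By scaling, assume $L=W=1$, so that $M\le1/2$.

First let $\phi\ge0$ be integrable and 1-Lipschitz on $\mathbb R$, with maximum $H$. The function $x\mapsto\int_0^{\phi(x)}y(H-y)\,dy$ reaches $H^3/6$ and tends to zero at both infinities. Its derivative is at most $\phi(H-\phi)$ in absolute value. Hence $\int\phi(H-\phi)\ge H^3/3$, and
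$$\int\phi^2\le H\int\phi-\frac{H^3}3\le\frac23\Big(\int\phi\Big)^{3/2}.\tag{9}$$
By reflection, the outer inequality holds on a half-line with constant $2\sqrt2/3$.

We have $g(0)\le1$, since $g(0)^2/2\le M$. The function $g(x)+x$ is continuous and nondecreasing. So there is $x_0\in[0,1]$ with $g(x_0)=1-x_0=:t$, such that $g\le e$ before $x_0$ and $g\ge e$ after it. Put
$$P=\int_0^\infty\min\{g,e\},\qquad D=\int_0^\infty(g-e)_+ .$$
Then $M=P+D$ and $\int_0^{x_0}(e-g)=1/2-P\ge D$.

On $[0,x_0]$, we have $g\ge(2t-1)_+$ and $g^2-2\lambda eg=g^2/\sqrt2-2\lambda g(e-g)$. Apply the half-line inequality to $\min\{g,e\}$, and note that $\int_{x_0}^\infty e^2=t^3/3$. This gives
$$\int_0^{x_0}(g^2-2\lambda eg)\le\frac23P^{3/2}-\frac{t^3}{3\sqrt2}-2\lambda(2t-1)_+D .$$

Next, extend $g|_{[x_0,\infty)}$ to the left by $(t-x_0+x)_+$. The extension has mass $t^2+D$. By (9) and $eg\ge e^2$ on $[x_0,\infty)$,
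$$\int_{x_0}^\infty(g^2-2\lambda eg)\le\frac23(t^2+D)^{3/2}-(1+2\lambda)\frac{t^3}3 .$$

Add the two bounds and use $1/\sqrt2+1+2\lambda=2$:
$$\begin{aligned}\int_0^\infty(g^2-2\lambda eg)-\tfrac23M^{3/2}&\le\int_0^D\big(\sqrt{t^2+y}-\sqrt{P+y}\big)\,dy-2\lambda(2t-1)_+D\\&\le D\big[(t-\sqrt P)_+-2\lambda(2t-1)_+\big].\end{aligned}$$

It remains to show that the bracket is nonpositive. We have $\min\{g,e\}\ge(t-|x-x_0|)_+$ on $[0,\infty)$. If $t\le1/2$, this gives $P\ge t^2$, as required. If $t>1/2$, it gives $P\ge1/2-(1-t)^2$. The function $t-\sqrt{1/2-(1-t)^2}$ is convex on $[1/2,1]$, with endpoint values $0$ and $2\lambda$. It is therefore at most $2\lambda(2t-1)$. □

*Proof of Theorem 5.* **Separating the noise.** Define
$$\rho_k=\max_i(|\psi_i|-\eta|i-k|)\ge0,\qquad a_k^\flat=\min_i(a_i+2s|i-k|).$$
By the smoothness of $\mathbf G$, for all $i,k$,
$$G_k-\rho_k\le Y_i+s|i-k|\le G_k+a_i+2s|i-k|+\rho_k .$$
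Minimizing over $i$ gives $-\rho_k\le u_k-G_k\le a_k^\flat+\rho_k$.

Put $h_k=\min\{(u_k-G_k)_+,a_k^\flat\}$. Since $\mathbf u$ is $s$-smooth and $\mathbf a^\flat$ is $2s$-smooth, $\mathbf h$ is $2s$-smooth. Moreover,
$$0\le\mathbf h\le\mathbf a,\qquad|u_k-G_k-h_k|\le\rho_k,\tag{10}$$
and
$$\|\boldsymbol\rho\|^2\le\sum_i\sum_{r\in\mathbb Z}(|\psi_i|-\eta|r|)_+^2\le\sum_i\Big(\psi_i^2+\frac{2|\psi_i|^3}{3\eta}\Big)\le\Psi^2 .$$
If HLE returns $\mathbf u$, Lemma 1 applied to $\mathbf h$ proves (5). Otherwise $s\le A$, so (4) implies (5). It remains to bound $\|\mathbf h-\mathbf v\|$ when $K\ge4W$.

**Passing to functions.** Let $\bar h$ equal $h_k$ on $(k-1,k]$. Let $H$ interpolate the points $(k-\frac12,h_k)$ linearly and be constant on the two outer half cells. Then $H\ge0$ is $2s$-Lipschitz, $\int_0^K H=\sum h_k\le A$, and
$$\|H-\bar h\|^2=\tfrac1{12}\sum_k(h_{k+1}-h_k)^2\le\tfrac1{12}(2s)(2A)\le sA .$$
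The interval $[W,K-W]$ has length at least $K/2$, so it contains a point $x^*$ with $\mu=H(x^*)\le2A/K$. The function $H_0=(H-\mu)_+$ vanishes at $x^*$ and satisfies $\|H-H_0\|^2\le\mu A\le2A^2/K$.

**Applying the hedge.** Split $H_0$ at $x^*$, reflect the right part, and extend both parts by zero. Their masses satisfy $M_1+M_2\le A=\int_0^\infty e$. The two terms of $V$ are supported on opposite sides of $x^*$, and $\int_0^\infty e^2=\frac43\sqrt{sA^3}$. Lemma 2 with $L=2s$ gives
$$\|H_0-V\|^2\le\tfrac23\sqrt{2s}\,(M_1^{3/2}+M_2^{3/2})+2\lambda^2\!\int_0^\infty\! e^2\le\Big(\frac{2\sqrt2}3+\frac{8\lambda^2}3\Big)\sqrt{sA^3}.$$
Since $8\lambda^2=3-2\sqrt2$, the right side equals $\sqrt{sA^3}$. Finally, Jensen's inequality gives $\|\mathbf h-\mathbf v\|\le\|\bar h-V\|$. The triangle inequality and (10) yield (4). □

### A.6 Proof of Theorem 6

Let $X=(\nu+Z_1)_+$. At every integer $x\ge2$, the probabilities $\Pr[X=x]$ and $\Pr[X+1=x]$ are within a factor $e^{\epsilon/2}$. Under either law, $\{0,1\}$ has probability at most $\Pr[Z_1\le1-\nu]\le e^{-\epsilon(\nu-1)/2}\le\delta/2$. So shifting one count by one costs $(\epsilon/2,\delta/2)$. Changing one honest input shifts at most two independently padded counts by one each. The shuffled messages are a post-processing of the counts. □

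### A.7 Proof of Theorem 7

**Upper bound in (i).** The uniform histogram has MSE at most $\xi^2d^2$. If $\xi d^2\le\max\{\alpha_{\mathrm u},\sigma\}$, then $\xi^2d^2\le\max\{\mathcal E_{\rm att},\mathcal E_{\rm priv}\}$ and we are done.

Otherwise both quantities in (1) are at most $\xi^2d^2$, so it suffices to show that the risk is $O(\mathcal E_{\rm att}+\mathcal E_{\rm priv})$. We have $w\le d$, $Kw\ge d/2$, and
$$\sigma\le\xi w^2,\qquad \sigma^2/w^2\le\mathcal E_{\rm priv},\qquad\xi^2(w-1)^2\le\mathcal E_{\rm priv}.$$
Decomposition (3) holds with $A=\alpha_{\mathrm u}$, $|\psi_k|\le|Z_k|/N$ and $G_k=(1-\alpha)\sum_{\lceil j/w\rceil=k}f_j$. The vector $\mathbf G$ is $\xi w^2$-smooth, so we may take $\eta=\theta\xi w^2\ge\theta\sigma$. Since $\mathbb E|\psi_k|^r=O(\sigma^r)$ for $r=2,3$,
$$\mathbb E\Psi^2/w=O\big(K\sigma^2/(\theta w)\big)=O(d\mathcal E_{\rm priv}/\theta)=O\big(d(\mathcal E_{\rm priv}+\mathcal E_{\rm att})\big).\tag{11}$$

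Let $\Lambda$ be the linear map in step 5, so that $\tilde{\mathbf F}=\Lambda\mathbf o$. Fewer than $w$ bins lie beyond bucket $K$. Every bin is within distance $2(w-1)$ of all bins in the bucket used to estimate it. Therefore
$$\|\Lambda\mathbf x\|^2\le\frac{\|\mathbf x\|^2+x_K^2}w,\qquad\|\Lambda\mathbf G-\mathbf F\|\le2\sqrt{d\mathcal E_{\rm priv}}+\alpha_{\mathrm u}\|\mathbf F\|.\tag{12}$$
Since $s\le2\xi w^2$ and $\alpha_{\mathrm u}^2/d\le R$, bound (5) gives $\|\mathbf o-\mathbf G\|^2/w=O(d\mathcal E_{\rm att}+\Psi^2/w)$. Combining this with (7), (11) and (12) proves the upper bound.

**Part (ii).** Theorem 3 gives the lower bound. For the upper bound, eventually $d\mathcal E_{\rm att}=R$, and $\theta\to0$.

We first check that $\xi w^2=o(\alpha_{\mathrm u})$. For $w=1$, this is part of (2). For $w>1$, we have $\xi w^2\le4\sigma$ and $\mathcal E_{\rm priv}=\sigma\xi$, so
$$\frac\sigma{\alpha_{\mathrm u}}=\frac{\mathcal E_{\rm priv}}{\mathcal E_{\rm att}}\sqrt{\frac{\alpha_{\mathrm u}}{\xi d^2}}\to0 .$$
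Thus the uniform fallback is eventually not used, $s/A\to0$, and $A/(sK^2)\le4\alpha_{\mathrm u}/(\xi d^2)\to0$.

Bound (4) now applies. In it, $\sqrt{sA^3}=(1+o(1))wR$, while $sA$ and $A^2/K$ are $o(wR)$. By (11), $\mathbb E\Psi^2=O(\theta wR)=o(wR)$. Hence $\mathbb E\|\mathbf o-\mathbf G\|^2\le(1+o(1))wR$.

For the last coordinate, (10), Lemma 1 and $v_K\le\sqrt{sA}$ give $|o_K-G_K|\le A/K+3\sqrt{sA}+\Psi$. Its expected square is $o(wR)$. By (7), the second bound in (12) is $o(\sqrt R)$. Minkowski's inequality and (12) give $\mathbb E\|\tilde{\mathbf F}-\mathbf F\|^2\le(1+o(1))R$, uniformly over inputs and attacks.

**Lower bound in (i).** Put $\kappa=\lfloor\xi N/2\rfloor-1\ge\xi N/6$. For an integer $B\ge1$, let
$$\tau=\min\{\kappa,B\},\qquad r=\min\{\lfloor\sqrt{B/\tau}\rfloor,\lfloor d/4\rfloor\}\ge1 .$$
A tent $\tau(r-|j-z|)_+$ fits in a slot of $2r$ consecutive bins. Its mass is $\tau r^2\le B$, and its squared norm is at least $\frac23\tau^2r^3$. Treating $\kappa\ge B$ and $\kappa<B$ separately gives
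$$\tau^2r^3=\Theta(\min\{B^2,\sqrt{\kappa B^3},\kappa^2d^3\}),\qquad\tau^2r^2=\Theta(\min\{B^2,\kappa B,\kappa^2d^2\}).\tag{13}$$
Below, we place tents in disjoint slots and spread the remaining users over $[d]$ as evenly as possible. The resulting counts are $(\kappa+1)$-smooth. They give a $\xi$-smooth histogram whenever at least $N/2$ users are honest.

*Cost of poisoning.* Take $B=\alpha_{\mathrm u}N$ and two tents, which use at most $N$ users. Either tent can be declared Byzantine without changing the protocol's execution. The two honest histograms are at squared distance at least $\frac43\tau^2r^3/N^2$. In one of the two scenarios, the expected squared error is at least a quarter of this. By (13), the risk is $\Omega(\min\{\mathcal E_{\rm att},\xi^2d^2\})$.

*Cost of privacy.* Take $B=\lfloor1/\epsilon\rfloor$ and no Byzantine users. Form $\lfloor d/(4r)\rfloor\ge d/(8r)$ pairs of slots. For each pair, a fixed group of $\tau r^2$ users forms a tent in one of the two slots, chosen by an independent fair bit. The groups use at most $d/\epsilon\le N$ users.

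Flipping one bit changes at most $B$ records. Iterating the definition of DP shows that the two output laws satisfy
$$\Pr\nolimits_0[S]\le e^{B\epsilon}\big(\Pr\nolimits_1[S]+B\delta\big)\le3\Pr\nolimits_1[S]+1/2 .$$
The two error probabilities of any test for that bit therefore sum to at least $1/6$.

Use the test that picks the nearer of the two possible histograms on that pair of slots. A wrong answer implies squared error at least $\tau^2r^3/(3N^2)$ on those slots. Summing over the pairs and dividing by $d$ gives risk $\Omega(\tau^2r^2/N^2)$. By (13), this is $\Omega(\min\{\mathcal E_{\rm priv},\xi^2d^2\})$.

The larger of the two lower bounds proves (i). □

### A.8 Proofs of Corollaries 1 and 2

Both proofs use the fact that a sum of independent Bernoulli variables with variance $v$ has fourth central moment at most $3v^2+v$.

*Proof of Corollary 1.* Let $y_j$ count the Byzantine reports of $j$. Then (6) has the form (3) with
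$$G_j=(1-\alpha)f_j-\frac{\alpha q}{p-q},\qquad a_j=\frac{y_j}{N(p-q)},$$
where $N(p-q)\psi_j$ is the centered count of honest and padded reports of $j$.

The assumptions give $q=O(1/N)$, $d^2=o(N)$, $p-q=1-dq\to1$, $m=O(d)$ and $df_j\le1+\xi d^2=O(1)$. The centered count has variance at most $Nf_jdq+Nq+m/d=O(1)$. With $\eta=1/N$, it follows that $\mathbb E\Psi^2=O(d/N^2)=o(R)$.

By (7) and $q\le1/d$, we have $\|\mathbf G-\mathbf F\|\le\alpha_{\mathrm u}\|\mathbf F\|+A/\sqrt d=o(\sqrt R)$. Since $s/\xi\to1$ and $A/\alpha_{\mathrm u}\to1$, bound (4) gives the claimed risk. Theorem 3 shows that it is optimal. □

*Proof of Corollary 2.* Use $d=\lceil N^{1/3}\rceil$ equal cells, and let $\mathbf F$ be their probabilities under $\varphi$. Then $\mathbf F$ is $\xi$-smooth with $\xi=L/d^2$, and $f_j\le(1+L)/d$. Put $R=\sqrt{\xi\alpha^3}$. The assumptions imply $\xi/\alpha\to0$, $\alpha/(\xi d^2)\to0$ and $\theta:=\sqrt{d\xi^2/R}\to0$.

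The empirical frequencies equal $(1-\alpha)\mathbf F+\mathbf a+\boldsymbol\psi$. Here $N\mathbf a$ counts the contaminated samples, and $N\psi_j$ is a centered binomial with variance $O(N/d)$. Thus $\mathbb E|\psi_j|^r=O(\xi^r)$ for $r=2,3$.

Run HLE with $s=(1+\theta)\xi$ and $A=\alpha(1+(\alpha N)^{-1/3})$, and project onto the simplex. Then $\mathbb E\Psi^2=O(d\xi^2/\theta)=o(R)$ and $\alpha^2\|\mathbf F\|^2=o(R)$. By Chernoff's bound, $\sum a_j>A$ has probability at most $\exp(-(\alpha N)^{1/3}/3)=o(R)$, and the squared error on that event is at most 2. So (4) gives $\mathbb E\|\tilde{\mathbf F}-\mathbf F\|^2\le(1+o(1))R$. The corresponding step density has risk at most $(1+o(1))dR+O(d^{-2})=(1+o(1))\sqrt{L\alpha^3}$.

For the lower bound, use the construction of Appendix A.3 on $[0,1]$. Take slope $L'=(1-\alpha)L$, radius $\sqrt{\alpha/L'}$ at the ends, radius $\sqrt{\alpha/(2L')}$ in the interior, and a constant background that makes $U$ a density. Each $D_k$ has mass exactly $\alpha$, and $\varphi_k=(U-D_k)/(1-\alpha)$ is an $L$-Lipschitz density. With contamination $D_k/\alpha$, every scenario has sampling density $U$.

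Calculation (8) holds with $\sqrt{L\alpha^3}$ in place of $R$. Moreover, $\|\varphi_k-(U-D_k)\|^2\le\alpha^2(1+L)=o(\alpha^{3/2})$. Minkowski's inequality and letting $J\to\infty$ complete the proof. □
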